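\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\Large Safe Model-Based Reinforcement Learning from Almost Every Feasible State for Smooth Systems with Nonsmooth Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning has been combined with a barrier transformation to learn state-constrained controllers for systems with unknown parameters. The guarantee of Mahmud, Nivison, Bell, and Kamalapurkar is local ultimate boundedness. It requires a continuously differentiable value function, initial weights near the ideal ones, and a rank condition on the evolving estimates. This paper removes these three requirements for smooth control-affine systems with a stabilizable linearization and an arbitrary open safe set. The finitely exciting identification phase, its fallback controller, and the smooth actor are kept. The weights follow a convex flow driven by a lifted Bellman error at $O(L^2+pL)$ fixed points, for $L$ basis functions and $p$ parameters. For almost every state at the end of identification from which the origin can be reached safely, and for all initial weights, the closed loop is safe and converges exponentially, and its remaining cost is within any given tolerance of the optimum. This holds when a confining penalty, the degree of a polynomial basis, and the adaptation gain are large enough. Safety persists under sufficiently small unmodeled dynamics.
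\end{abstract}

\section{Introduction}

An autonomous system that learns while it operates must respect its constraints during learning, and it often has only one attempt. Model-based reinforcement learning (MBRL) suits this setting because an identified model allows the Bellman error (BE) to be evaluated at states that are never visited \cite{KWD}. State constraints can be added through a barrier transformation (BT), which maps a box onto the whole space \cite{Yang,Greene}. Mahmud, Nivison, Bell, and Kamalapurkar \cite{Mahmud} extended this approach to unknown parameters. Their Theorem~1 shows that the transformed state and the estimation errors are locally uniformly ultimately bounded.

That theorem assumes that the optimal value function is continuously differentiable, that the initial weights are near the ideal ones, and that the extrapolated regressors satisfy a rank condition for all time. The first assumption can fail as soon as two routes to the origin have equal cost. The recent barrier-state method of \cite{Satharasi} admits more general safe sets, but it keeps all three assumptions and reaches the same local conclusion. For smooth value functions, a robustifying input gives asymptotic stability in \cite{VMH}, and value iteration removes the need for an initial stabilizing policy in \cite{Bian}.

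A separate line of work maximizes over subsolutions of the Hamilton--Jacobi--Bellman (HJB) equation, which is a convex problem \cite{Vinter,LHPT,Lu}. Feedback is extracted from a subsolution maximized at the initial state in \cite{HLS}. For discounted problems, near optimality of such controls is proved in \cite{GRT} under further hypotheses, including uniqueness of the optimal process. The closest critics to the one used here are those of \cite{Hamzi}, which combines collocated inequalities with a Riccati condition at the origin, and \cite{Berthier}, which equates the Hamiltonian to a sum of squares at sample points and leaves the general effect of sampling open. For nonsmooth value functions, nearly optimal smooth feedback laws are obtained in \cite{Kunisch} by regularizing the value function itself.

The first contribution of this paper shows that the critic need not approximate the value function. For almost every initial state in a compact sublevel set, there is a \emph{smooth} subsolution that is tight at that state and at the origin, and whose normalized BE is the square of a smooth function (Lemma~\ref{lem:verif}). The construction adapts ideas of \cite{CF} and of weak KAM theory \cite{FS,Bernard} to underactuated regulation.

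The second contribution is an update law that exploits such a function from arbitrary initial weights, with no rank condition on the estimates. Theorem~\ref{thm:main} bounds the tracking error and the excess cost of the resulting closed loop, with constants that do not depend on the basis. Theorem~\ref{thm:poly} shows that polynomials of high degree satisfy its approximation hypothesis. The admissible states then fill, up to a null set, the set from which a controller that knows the parameters can succeed. These results address, for the new update law, the questions of asymptotic convergence, general safe sets, basis selection, and (small) unmodeled dynamics raised in \cite{Mahmud}. The finite excitation and fallback assumptions of \cite{Mahmud} are retained, and the dynamics are required to be smooth rather than locally Lipschitz.

Sections~\ref{sec:problem}--\ref{sec:est} describe the problem, the transformation, and the estimator. Section~\ref{sec:mbrl} develops the learning method, and Section~\ref{sec:stab} states the main results. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} discusses limitations. Proofs are collected in the Appendix.

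\section{Problem Formulation}\label{sec:problem}
\subsection{Control objective}
Let $\mathcal X\subset\R^n$ be an open safe set that contains the origin. The plant is
\begin{equation}\label{eq:x}
\dot x=f(x)\theta+g(x)u,
\end{equation}
with input $u\in\R^q$ and unknown parameter $\theta\in\R^p$. The functions $f$ and $g$ are known and smooth on $\mathcal X$, and $f(0)=0$. Throughout, smooth means $C^\infty$, gradients are row vectors, and $\|u\|_R^2\coloneqq u^TRu$. The controller must keep $x(t)$ in $\mathcal X$ and drive it to the origin at nearly minimal cost.

\section{Barrier Transformation}\label{sec:bt}
\subsection{Design}
Let $b$ be a smooth diffeomorphism from $\mathcal X$ onto an open set $\mathcal S\subset\R^n$, with $b(0)=0$. For a box $\prod_i(\underline a_i,\overline a_i)$, the BT of \cite{Yang,Mahmud} is
\[
b_i(x)=\log\frac{\overline a_i(\underline a_i-x_i)}{\underline a_i(\overline a_i-x_i)},
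\]
and $\mathcal S=\R^n$. For other safe sets, including sets with obstacles, $b$ may be the identity. The state $s=b(x)$ obeys
\begin{equation}\label{eq:s}
\dot s=F(s)+G(s)u+w,\qquad F(s)\coloneqq y(s)\theta,
\end{equation}
where $y\coloneqq(Db\,f)\circ b^{-1}$ and $G\coloneqq(Db\,g)\circ b^{-1}$. The bounded measurable signal $w$ represents dynamics omitted from \eqref{eq:x}. The setting of \cite{Mahmud} is $w=0$.

\subsection{Analysis}
By the chain rule, $b^{-1}$ maps trajectories in $\mathcal S$ to trajectories of the plant in $\mathcal X$ (cf.\ \cite[Lemma~1]{Mahmud}). It therefore suffices to keep $s$ in a compact subset of $\mathcal S$ and drive it to zero. Exponential convergence of $s$ then implies that of $x$.

\begin{assumption}\label{as:stab}
The pair $A\coloneqq DF(0)$, $B\coloneqq G(0)$ is stabilizable.
\end{assumption}

For smooth systems, this assumption follows from those of \cite{Mahmud} (see Remark~\ref{rem:stab}).

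\section{Parameter Estimation}\label{sec:est}
The estimator uses the filters of \cite{Mahmud}, started at zero and stopped at a time $T>0$:
\[
\dot Y=y(s),\quad \dot Y_f=Y^TY,\quad \dot G_f=G(s)u,\quad \dot X_f=Y^T\big(s-s(0)-G_f\big).
\]

\begin{assumption}\label{as:fe}
The matrix $Y_f(T)$ is invertible.
\end{assumption}
\begin{assumption}\label{as:fb}
A fallback controller $\psi(s,t)$, which does not use $\theta$, keeps $s$ in a compact subset of $\mathcal S$ on $[0,T]$.
\end{assumption}

As in finite-time identification \cite{Adetola}, let $\hat\theta\coloneqq Y_f(T)^{-1}X_f(T)$ and $\tilde\theta\coloneqq\theta-\hat\theta$. Since $s-s(0)-G_f=Y\theta+\int_0^tw$, the signal $-Y\tilde\theta$ is an orthogonal projection of $\int_0^tw$ in $L^2(0,T)$. Hence
\begin{equation}\label{eq:theta}
\|\tilde\theta\|^2\le\frac{T^3}{3\lambda_{\min}(Y_f(T))}\sup_{[0,T]}\|w\|^2 .
\end{equation}
In particular, $\hat\theta=\theta$ when $w=0$. The state at the end of identification is denoted by $s_T\coloneqq s(T)$.

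\section{Model-Based Reinforcement Learning}\label{sec:mbrl}
Fix symmetric positive definite matrices $Q$ and $R$. A \emph{state penalty} is a smooth function $\ell$ on $\mathcal S$ such that $\ell(s)=s^TQs+O(\|s\|^3)$ at the origin and $\inf_{s\ne0}\ell(s)/\|s\|^2>0$. The choice in \cite{Mahmud} is $\ell(s)=s^TQs$.

A pair $(s(\cdot),u(\cdot))$ is \emph{admissible} if $u$ is locally square integrable and $s$ solves \eqref{eq:s} with $w=0$, remains in $\mathcal S$, and tends to zero. Define
\[
r(s,u)\coloneqq\ell(s)+\|u\|_R^2,\qquad J\coloneqq\int_0^\infty r(s,u)\,dt .
\]
Let $V^*(z)\in[0,\infty]$ be the infimum of $J$ over admissible pairs that start at $z$. For $\ell=s^TQs$, this function is denoted by $V_Q^*$. The \emph{feasible set} is $\mathcal D\coloneqq\{V_Q^*<\infty\}$. By Assumption~\ref{as:stab}, any safe trajectory that approaches the origin can be completed at finite cost by linear feedback. Thus no controller meets the objective from a state outside $\mathcal D$.

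Let $P\succ0$ be the stabilizing solution of $A^TP+PA-PBR^{-1}B^TP+Q=0$, and let
\[
H(s,\mu)\coloneqq\ell(s)+\mu F(s)-\tfrac14\mu G(s)R^{-1}G(s)^T\mu^T .
\]
The Hamiltonian $H$ is concave in $\mu$, and completion of the square gives
\begin{equation}\label{eq:square}
\mu(F+Gu)+r(s,u)=H(s,\mu)+\big\|u+\tfrac12R^{-1}G^T\mu^T\big\|_R^2 .
\end{equation}

Learning takes place on a compact set $\chi\subset\mathcal S$ such that, for some $c>0$,
\begin{equation}\label{eq:conf}
\{V^*\le c\}\subset\chi .
\end{equation}
The analysis in \cite{Mahmud} is also confined to such a sublevel set. The next lemma shows that \eqref{eq:conf} can always be arranged, at an arbitrarily small price.

\begin{lemma}\label{lem:pen}
There are state penalties $\ell_m\ge s^TQs$ and compact sets $\chi_m\subset\mathcal S$, constructed without knowledge of $\theta$, whose value functions satisfy $\{V_m^*\le m\}\subset\chi_{m+1}$ for $m\ge\|\theta\|$, and $V_m^*\to V_Q^*$ pointwise on $\mathcal D$.
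\end{lemma}
\begin{proof} See Appendix~\ref{app:pen}.\end{proof}

Let $\mathcal D_c\coloneqq\{V^*<c\}$. Let $\mathcal R$ be the set of \emph{regular} states, that is, points of $\mathcal D_c$ near which $V^*$ is smooth. On $\mathcal R$, define $u^*\coloneqq-\frac12R^{-1}G^T(\nabla V^*)^T$ and $F^*\coloneqq F+Gu^*$.

\begin{lemma}\label{lem:reg}
Let Assumption~\ref{as:stab} and \eqref{eq:conf} hold.
\begin{enumerate}
\item[(a)] The set $\mathcal D_c$ is open, and $\{V^*\le c'\}$ is compact for $c'<c$. Optimal pairs exist from all points of $\mathcal D_c$, and their trajectories tend to zero uniformly. On $\mathcal D_c$, the function $V^*$ is locally Lipschitz, and $H(s,\nabla V^*)=0$ wherever it is differentiable.
\item[(b)] The origin is regular, and $V^*(s)=s^TPs+O(\|s\|^3)$.
\item[(c)] If a smooth function touches $V^*$ locally from below at $z\in\mathcal D_c$, then the optimal trajectory from $z$ is unique, lies in $\mathcal R$, and solves $\dot s=F^*(s)$. The set $\mathcal R$ is open and has full measure in $\mathcal D_c$.
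\item[(d)] If $V^*$ is differentiable on $\mathcal D_c$, and either $\nabla V^*$ is locally Lipschitz or $F,G,\ell$ are analytic, then $\mathcal R=\mathcal D_c$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:reg}.\end{proof}

Part (c) is an infinite-horizon, underactuated counterpart of the regularity theorem in \cite{CF}. By part (d), no state of $\mathcal D_c$ is excluded when the system is analytic and the differentiability assumption of \cite{Mahmud} holds.

\subsection{Value function approximation}
If $\nabla V^*$ jumps, no smooth basis approximates it uniformly. The target of approximation is therefore the following function, which is a verification function in the sense of Krotov \cite{Krotov}.

\begin{lemma}\label{lem:verif}
Let Assumption~\ref{as:stab} and \eqref{eq:conf} hold, and let $K\subset\mathcal R$ be compact. There are smooth functions $V^0$ and $\varphi$ on $\R^n$, which vanish at the origin together with their gradients, such that
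\[
V^0=V^*\ \text{on }K,\qquad \nabla^2V^0(0)=2P,\qquad H(s,\nabla V^0(s))=\ell(s)\varphi(s)^2\ \text{on }\chi .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:verif}.\end{proof}

Let $\mathcal C\supset\chi$ be a closed cube centered at the origin. Let $\sigma:\mathcal C\to\R^L$ be a $C^3$ basis with $\sigma(0)=0$ and $\nabla\sigma(0)=0$. The critic and the actor have the same form as in \cite{Mahmud}:
\[
V_W(s)\coloneqq W^T\sigma(s),\qquad \hat u(s,W)\coloneqq-\tfrac12R^{-1}G(s)^T\nabla\sigma(s)^TW .
\]
The basis is scaled so that
\begin{equation}\label{eq:scale}
\sup_{\mathcal C}\|\nabla^iV_W\|\le\|W\|,\qquad i=0,1,2,3,\quad W\in\R^L .
\end{equation}

\subsection{Bellman error}
With $G_\sigma\coloneqq\nabla\sigma GR^{-1}G^T\nabla\sigma^T$, the BE of the identified model is
\[
\ell+W^T\nabla\sigma\,y\hat\theta-\tfrac14W^TG_\sigma W .
\]
Following the standard semidefinite relaxation of quadratic equations, $WW^T$ is replaced by a matrix $X$. A sum of squares is also subtracted, as in \cite{Berthier}. The lifted weights belong to the closed convex set
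\[
\mathcal K\coloneqq\{Z=(W,X,S):\ X\succeq WW^T,\ S\succeq0\},
\]
where $X$ and $S$ are symmetric $L\times L$ matrices and $\|Z\|$ is the Euclidean norm of all entries. For $s\in\chi\setminus\{0\}$, the \emph{lifted BE} is
\begin{equation}\label{eq:lifted}
\hat\delta(s,Z)\coloneqq1+\frac{W^T\nabla\sigma(s)y(s)\hat\theta-\frac14\tr(G_\sigma(s)X)}{\ell(s)}-\sigma(s)^TS\sigma(s).
\end{equation}
It is affine in $Z$, and for $Z\in\mathcal K$ the BE is at least $\ell\hat\delta$. Nonnegativity of the BE at finitely many points need not extend to other points. Smallness of the lifted BE does extend.

\begin{lemma}\label{lem:points}
There are $N\le1+pL+L(L+1)$ points $s_1,\dots,s_N\in\chi\setminus\{0\}$ such that, for all $\hat\theta$ and all $Z$,
\begin{equation}\label{eq:norming}
\sup_{s\in\chi\setminus\{0\}}|\hat\delta(s,Z)|\le\bar\delta(Z)\coloneqq2\sum_{i=1}^N|\hat\delta(s_i,Z)| .
\end{equation}
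\end{lemma}
\begin{proof} See Appendix~\ref{app:points}.\end{proof}

These extrapolation points are chosen before the system is run. They replace the rank condition in \cite[Assumption~3]{Mahmud}.

\subsection{Update law for the weights}
Let $\mathcal LV\coloneqq V(s_T)+\tr\nabla^2V(0)$. For gains $\lambda,\alpha>0$, define the convex function
\begin{equation}\label{eq:Phi}
\Phi(Z)\coloneqq\lambda\bar\delta(Z)+\alpha\|Z\|-\mathcal LV_W .
\end{equation}
The first term penalizes the extrapolated errors, and the second is a leakage term. The third raises the critic at the measured state and near the origin. Starting from any $Z(T)\in\mathcal K$, the weights $Z=(\hat W,\hat X,\hat S)$ follow the projected subgradient law
\begin{equation}\label{eq:flow}
\dot Z\in-k\,\partial\Phi(Z)-N_{\mathcal K}(Z),\qquad t\ge T,
\end{equation}
where $k>0$ and $N_{\mathcal K}$ is the normal cone. Any $\hat W(T)$ is allowed, since $(W,WW^T,0)\in\mathcal K$ for every $W$. The input is
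\begin{equation}\label{eq:u}
u(t)=\begin{cases}\psi(s(t),t),&0\le t<T,\\ \hat u(s(t),\hat W(t)),&t\ge T.\end{cases}
\end{equation}

The following facts hold for every finite convex function $\Phi$ and closed convex set $\mathcal K$ in a Euclidean space \cite{Brezis,Bruck}. The inclusion \eqref{eq:flow} has a unique Lipschitz solution in $\mathcal K$ on $[T,\infty)$. The value $\Phi(Z(t))$ is nonincreasing, and $Z(t)$ converges if $\Phi$ attains its minimum on $\mathcal K$. In addition, the subgradient inequality gives
\begin{equation}\label{eq:fejer}
\tfrac12\tfrac{d}{dt}\|Z-Z^0\|^2\le-k\big(\Phi(Z)-\Phi(Z^0)\big)
\end{equation}
almost everywhere, for every $Z^0\in\mathcal K$.

\section{Stability Analysis}\label{sec:stab}
The first theorem applies to any basis that satisfies \eqref{eq:scale}. For $s_T\in\mathcal R$, let $s^*(\cdot)$ be the optimal trajectory with $s^*(0)=s_T$.

\begin{theorem}\label{thm:main}
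Let Assumptions~\ref{as:stab}--\ref{as:fb} and \eqref{eq:conf} hold, let $K\subset\mathcal R$ be compact, and let $M>0$. There are constants $\alpha_0,\gamma,C>0$, independent of the basis, the gains, and the initial weights, with the following property. Suppose that $s_T\in K$, $\alpha\le\alpha_0$, $\|\tilde\theta\|\le\alpha_0\alpha$, $\|w(t)\|\le\bar w\le\alpha_0$ for $t\ge T$, and
\begin{equation}\label{eq:gains}
\lambda\ge1+c+2\tr P,\qquad k\ge\alpha^{-2}(1+\|Z(T)\|)^4 .
\end{equation}
Suppose also that some $Z^0=(W^0,X^0,S^0)\in\mathcal K$ satisfies
\begin{equation}\label{eq:adequate}
\|Z^0\|\le M,\qquad \lambda\bar\delta(Z^0)+\mathcal LV^*-\mathcal LV_{W^0}\le\alpha .
\end{equation}
Then, under \eqref{eq:flow} and \eqref{eq:u}, the weights converge, and for all $t\ge T$ the state lies in $\chi$ and satisfies
\begin{equation}\label{eq:track}
\|s(t)-s^*(t-T)\|\le C\big(\sqrt\alpha\,e^{-\gamma(t-T)}+\bar w\big),\qquad
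\|s(t)\|\le C\big(e^{-\gamma(t-T)}+\bar w\big).
\end{equation}
If $\bar w=0$, then also
\begin{equation}\label{eq:cost}
\int_T^\infty r(s,u)\,dt-V^*(s_T)=\int_T^\infty\|u-u^*(s)\|_R^2\,dt\le C\alpha .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}.\end{proof}

The controller does not use $Z^0$, $M$, or $K$. If $V^*=V_W$ solves the HJB equation on $\chi$ and $\hat\theta=\theta$, then $Z^0=(W,WW^T,0)$ satisfies \eqref{eq:adequate} for every $\alpha$. In general, \eqref{eq:adequate} compares the basis with $V^*$ only at $s_T$ and at the origin. The next theorem shows that it can always be met.

Fix an integer $j\ge1$. In the \emph{polynomial design of degree $d$}, the basis spans the polynomials of degree at most $d$ with no constant or linear term. It is orthonormal for a multiple of the Sobolev norm of $H^{n+4}(\mathcal C)$. By Sobolev embedding, the multiple can be chosen independently of $d$ so that \eqref{eq:scale} holds. The gains are
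\[
\lambda=d,\qquad \alpha=d^{-j},\qquad k\ge d^{2j}(1+\|Z(T)\|)^4 .
\]

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{as:stab}--\ref{as:fb} hold, and let $w=0$.
\begin{enumerate}
\item[(a)] Let \eqref{eq:conf} hold, and let $K\subset\mathcal R$ be compact. There are $d_0,\gamma,C>0$ such that, for all $d\ge d_0$, $s_T\in K$, and $Z(T)\in\mathcal K$, the polynomial design keeps $x(t)$ in $\mathcal X$ for all $t\ge0$, and
\[
\|s(t)\|\le Ce^{-\gamma(t-T)}\ \ (t\ge T),\qquad \int_T^\infty r(s,u)\,dt\le V^*(s_T)+Cd^{-j}.
\]
\item[(b)] There is a Lebesgue null set $\mathcal Z$ such that the following holds for every $s_T\in\mathcal D\setminus\mathcal Z$ and $\eta>0$. For every sufficiently large $m$ there is $d_0$ such that, for all $d\ge d_0$ and $Z(T)\in\mathcal K$, the polynomial design with $\ell=\ell_m$ and $\chi=\chi_{m+1}$ keeps $x(t)$ in $\mathcal X$, drives it to zero exponentially, and achieves
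\[
\int_T^\infty\big(s^TQs+u^TRu\big)dt\le V_Q^*(s_T)+\eta .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:poly}.\end{proof}

Part (b) assumes neither that $V_Q^*$ is continuous nor that an optimal control exists.

\begin{remark}
The proof of part (a) establishes \eqref{eq:adequate} with $\alpha/2$ on the right. Since $\bar\delta(Z^0)$ is continuous in $\hat\theta$, \eqref{eq:theta} shows that for each fixed $d\ge d_0$, Theorem~\ref{thm:main} still applies when $\sup\|w\|$ is small enough and $s_T\in K$.
\end{remark}

\begin{remark}\label{rem:stab}
Suppose that $V_Q^*$ is continuously differentiable and positive definite, as in \cite{Mahmud}. Then \eqref{eq:conf} holds for a small ball $\chi$ and a small $c$. If Assumption~\ref{as:stab} failed, there would be a complex row vector $v\ne0$ with $vA=\kappa v$, $\operatorname{Re}\kappa\ge0$, and $vB=0$. In $\chi$, $\frac d{dt}(vs)=\kappa vs+O(r(s,u))$, so $|vs(0)|\le CJ$ whenever $J\le c$. This contradicts $\nabla V_Q^*(0)=0$.
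\end{remark}

\section{Examples}\label{sec:ex}
\subsection{One state dynamical system}
Let $\dot s=\theta s+u$ with $\theta=Q=R=1$, and let $\sigma=s^2$, ignoring the scaling \eqref{eq:scale}. The BE is $(1+2W-W^2)s^2$, which vanishes identically for $W=1\pm\sqrt2$. The regressor $2(1-W)s^2$ of \cite{Mahmud} is nonzero for $s\ne0$ at both roots. However, the negative root gives $\dot s=\sqrt2\,s$. A zero BE and the rank condition therefore do not imply stability.

The lifted BE is $1+2W-X-Ss^4$. Its zero set in $\mathcal K$ is a segment on which $W$ ranges over $[1-\sqrt2,1+\sqrt2]$. The term $\mathcal LV_W=(s_T^2+2)W$ is largest at the stabilizing endpoint.

\subsection{Two state dynamical system}
Let $\mathcal S=\R^2$, $e_1=[1;0]$, $Q=R=I$, and $\dot s=\|s-e_1\|^2(\theta s+u)$. The point $e_1$ is an equilibrium for every input, and the system is fully actuated elsewhere. Hence $\mathcal D=\R^2\setminus\{e_1\}$. The value function is not finite on any centered ball of radius greater than one, so the hypotheses of \cite{Mahmud} fail on such balls. Theorem~\ref{thm:poly}(b) covers almost every $s_T\in\R^2$.

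The exceptional set is not empty. From a point $[z_1;0]$ with $z_1>1$, every admissible trajectory leaves the first axis, and its mirror image is also admissible. For a symmetric penalty the two have equal cost, so the point is not regular. A deterministic controller that commutes with the reflection keeps such a state on the axis and cannot bring it to the origin.

\section{Conclusion}\label{sec:concl}
For smooth systems with a stabilizable linearization, safe MBRL does not require a differentiable value function, good initial weights, or a rank condition on the estimates. After a finitely exciting identification phase, a convex update law and a sufficiently rich polynomial basis give safety, exponential regulation, and nearly optimal cost from almost every feasible state.

Several limitations remain. No computable bound is given for the required degree, and the polynomial basis has of order $d^n$ elements. Selecting the extrapolation points is an offline search over $\chi$. The learned policy is shown to be accurate near the optimal trajectory and the origin, not throughout $\chi$. Safety during the learning transient relies on a high adaptation gain, and the margin for unmodeled dynamics may be small. Finally, the results concern the law \eqref{eq:flow}, and they do not decide whether the state converges under the original laws of \cite{Mahmud}.

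\begin{thebibliography}{99}
\bibitem{KWD} R. Kamalapurkar, P. Walters, and W. E. Dixon, ``Model-based reinforcement learning for approximate optimal regulation,'' \emph{Automatica}, vol. 64, 2016.
\bibitem{Yang} Y. Yang, K. G. Vamvoudakis, H. Modares, W. He, Y. Yin, and D. C. Wunsch, ``Safety-aware reinforcement learning framework with an actor-critic-barrier structure,'' in \emph{Proc. Amer. Control Conf.}, 2019.
\bibitem{Greene} M. L. Greene, P. Deptula, S. Nivison, and W. E. Dixon, ``Sparse learning-based approximate dynamic programming with barrier constraints,'' \emph{IEEE Control Syst. Lett.}, vol. 4, 2020.
\bibitem{Mahmud} S. M. N. Mahmud, S. A. Nivison, Z. I. Bell, and R. Kamalapurkar, ``Safe model-based reinforcement learning for systems with parametric uncertainties,'' arXiv:2007.12666.
\bibitem{Satharasi} T. Satharasi, T. E. Ogri, M. Qureshi, K. Volle, and R. Kamalapurkar, ``Safe adaptive feedback control via barrier states,'' arXiv:2601.00476.
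\bibitem{VMH} K. G. Vamvoudakis, M. F. Miranda, and J. P. Hespanha, ``Asymptotically stable adaptive-optimal control algorithm with saturating actuators and relaxed persistence of excitation,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 27, 2016.
\bibitem{Bian} T. Bian and Z.-P. Jiang, ``Reinforcement learning and adaptive optimal control for continuous-time nonlinear systems: A value iteration approach,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 33, 2022.
\bibitem{Vinter} R. Vinter, ``Convex duality and nonlinear optimal control,'' \emph{SIAM J. Control Optim.}, vol. 31, 1993.
\bibitem{LHPT} J. B. Lasserre, D. Henrion, C. Prieur, and E. Tr\'elat, ``Nonlinear optimal control via occupation measures and LMI-relaxations,'' \emph{SIAM J. Control Optim.}, vol. 47, 2008.
\bibitem{Lu} F. Lu, J. Mathias, S. Meyn, and K. Kalsi, ``Model-free characterizations of the Hamilton-Jacobi-Bellman equation and convex Q-learning in continuous time,'' arXiv:2210.08131.
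\bibitem{HLS} D. Henrion, J. B. Lasserre, and C. Savorgnan, ``Nonlinear optimal control synthesis via occupation measures,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2008.
\bibitem{GRT} V. Gaitsgory, S. Rossomakhine, and N. Thatcher, ``Approximate solution of the HJB inequality related to the infinite horizon optimal control problem with discounting,'' \emph{Dyn. Contin. Discrete Impuls. Syst. Ser. B}, vol. 19, 2012.
\bibitem{Hamzi} B. Hamzi and U. Vaidya, ``Kernel-based LMI approaches to solving the Hamilton-Jacobi-Bellman equation and nonlinear optimal control,'' arXiv:2603.01084.
\bibitem{Berthier} E. Berthier, J. Carpentier, A. Rudi, and F. Bach, ``Infinite-dimensional sums-of-squares for optimal control,'' arXiv:2110.07396.
\bibitem{Kunisch} K. Kunisch and D. V\'asquez-Varas, ``Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions,'' arXiv:2312.11981.
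\bibitem{CF} P. Cannarsa and H. Frankowska, ``From pointwise to local regularity for solutions of Hamilton--Jacobi equations,'' \emph{Calc. Var. Partial Differential Equations}, vol. 49, 2014.
\bibitem{FS} A. Fathi and A. Siconolfi, ``Existence of $C^1$ critical subsolutions of the Hamilton-Jacobi equation,'' \emph{Invent. Math.}, vol. 155, 2004.
\bibitem{Bernard} P. Bernard, ``Smooth critical sub-solutions of the Hamilton-Jacobi equation,'' \emph{Math. Res. Lett.}, vol. 14, 2007.
\bibitem{Adetola} V. Adetola and M. Guay, ``Finite-time parameter estimation in adaptive control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{Krotov} V. F. Krotov, \emph{Global Methods in Optimal Control Theory}. Marcel Dekker, 1996.
\bibitem{Brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
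\bibitem{Bruck} R. E. Bruck, ``Asymptotic convergence of nonlinear contraction semigroups in Hilbert space,'' \emph{J. Funct. Anal.}, vol. 18, 1975.
\bibitem{Lukes} D. L. Lukes, ``Optimal regulation of nonlinear dynamical systems,'' \emph{SIAM J. Control}, vol. 7, 1969.
\bibitem{vdS} A. van der Schaft, \emph{$L_2$-Gain and Passivity Techniques in Nonlinear Control}, 2nd ed. Springer, 2000.
\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.
\bibitem{BBL} T. Bagby, L. Bos, and N. Levenberg, ``Multivariate simultaneous approximation,'' \emph{Constr. Approx.}, vol. 18, 2002.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:pen}}\label{app:pen}
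Choose compact sets $\chi_m\subset\operatorname{int}\chi_{m+1}$ that exhaust $\mathcal S$, with $0\in\operatorname{int}\chi_1$. Let $\beta_m:\mathcal S\to[0,1]$ be smooth, equal to $0$ on $\chi_m$, and equal to $1$ outside $\chi_{m+1}$. Let $C_m\ge1$ bound both $3\|\nabla\beta_mGR^{-1/2}\|$ and $3m\|\nabla\beta_m\,y\|$. Define
\[
\kappa_m\coloneqq2C_m(m+1),\qquad \ell_m\coloneqq s^TQs+\kappa_m^2\beta_m^2 .
\]
Along an admissible trajectory that starts outside $\chi_{m+1}$, the function $\beta_m^3$ passes from $1$ to $0$. If $m\ge\|\theta\|$, the cost $J$ for the penalty $\ell_m$ therefore satisfies
\[
1\le C_m\int_0^\infty\big(\beta_m^2+\beta_m\|u\|_R\big)dt\le\frac{2C_mJ}{\kappa_m}=\frac J{m+1}.
\]
Thus $V_m^*>m$ outside $\chi_{m+1}$. Clearly $V_m^*\ge V_Q^*$. Each admissible trajectory lies in $\chi_m$ for all large $m$, and its two costs then agree. Hence $V_m^*\to V_Q^*$ on $\mathcal D$. \qed

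\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}
Here and below, $C$ denotes a constant whose value may change from line to line.

\emph{Step 1: Compactness.} By \eqref{eq:conf}, an admissible trajectory with $J\le c$ lies in $\chi$. There $\|\dot s\|\le C(\|s\|+\|u\|)$, so
\begin{equation}\label{eq:sup}
\|s(t)\|^2\le2\int_t^\infty\|s\|\|\dot s\|\le C\int_t^\infty r(s,u).
\end{equation}
A sequence of such pairs has a subsequence whose inputs converge weakly in $L^2$ and whose trajectories converge locally uniformly. The limit solves the equation because the dynamics are affine in $u$. Its cost is at most the lower limit of the costs. Its trajectory is uniformly continuous and square integrable, so it tends to zero. Hence optimal pairs exist from $\mathcal D_c$, and $\{V^*\le c'\}$ is compact for $c'<c$.

\emph{Step 2: The origin.} For smooth data with $(A,B)$ stabilizable and $Q,R\succ0$, the equation $H(s,\nabla V)=0$ has a smooth solution $V_{\rm loc}=s^TPs+O(\|s\|^3)$ on a ball $\mathcal U_1$ about the origin, and its feedback is locally exponentially stabilizing \cite{Lukes,vdS}. Using this feedback gives $V^*\le V_{\rm loc}$ near the origin. By \eqref{eq:sup}, optimal trajectories from a smaller open ball $\mathcal U_0$ stay in $\mathcal U_1$. Integrating \eqref{eq:square} along them gives $V^*=V_{\rm loc}$ on $\mathcal U_0$, which proves (b).

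An optimal trajectory from $\mathcal D_c$ reaches the ball of radius $\varepsilon$ by time $C/\varepsilon^2$. For small $\varepsilon$, by (b) and \eqref{eq:sup}, it then remains in the ball of radius $C\varepsilon$. Convergence to zero is therefore uniform.

\emph{Step 3: Upper supports.} Fix $\tau>0$ so that every optimal trajectory from $\mathcal D_c$ lies in $\frac12\mathcal U_0$ from time $\tau$ on. Let $(s,u)$ be such an optimal pair. For $t\in[0,\tau]$ and $z$ near $s(t)$, let $s_z$ be the solution with the same input and $s_z(t)=z$. Define
\[
\overline V_t(z)\coloneqq\int_t^\tau r(s_z,u)+V^*(s_z(\tau)).
\]
Then $\overline V_t\ge V^*$, with equality at $s(t)$. The trajectory lies in $\chi$, and $u$ is bounded in $L^1(0,\tau)$. By Gronwall's inequality for the equation and its variational equations, $\overline V_t$ is smooth on a ball about $s(t)$, with a radius and a $C^2$ bound that are independent of $t$ and of the pair.

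It follows that $\mathcal D_c$ is open and that $V^*-C\|\cdot\|^2$ is concave on small balls in $\mathcal D_c$. Thus $V^*$ is locally Lipschitz there. By Alexandrov's theorem \cite{CS}, it has a second-order expansion at almost every point. At each such point, a quadratic touches it locally from below.

\emph{Step 4: Characteristics.} The costate $\mu(t)\coloneqq\nabla\overline V_t(s(t))$ solves the adjoint equation with $\mu(\tau)=\nabla V^*(s(\tau))$. The input $u$ minimizes $\int_0^\tau r+V^*(s(\tau))$, so its first variation gives $u=-\frac12R^{-1}G^T\mu^T$ almost everywhere. Hence $(s,\mu)$ follows the local flow $\mathcal F_t$ of $\dot s=H_\mu$, $\dot\mu=-H_s$. For $z'$ near $\bar s\coloneqq s(\tau)$, define
\[
(\Xi_t(z'),\Pi_t(z'))\coloneqq\mathcal F_{t-\tau}\big(z',\nabla V^*(z')\big).
\]
Then $(s(t),\mu(t))=(\Xi_t,\Pi_t)(\bar s)$. The same representation holds for every optimal pair from $\mathcal D_c$ and every horizon at which its state lies in $\mathcal U_0$.

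If $V^*$ is differentiable at $s(0)$, then $\mu(0)=\nabla V^*(s(0))$. The optimal pair is then determined by an initial value problem, so it is unique. Since $H$ is conserved and vanishes at time $\tau$, also $H(s(0),\nabla V^*(s(0)))=0$. This completes (a).

\emph{Step 5: A criterion for regularity.} Suppose that $V^*$ is differentiable at $s(t)$ and that $D\Xi_t(\bar s)$ is invertible. By Step~1, continuity of $V^*$, and uniqueness, optimal trajectories from $z$ converge locally uniformly to the one from $s(t)$ as $z\to s(t)$. Their positions $z'$ after time $\tau-t$ thus tend to $\bar s$.

By Step~4, $z=\Xi_t(z')$, and $\Pi_t(z')$ is the gradient of an upper support at $z$. Consequently $\nabla V^*=\Pi_t\circ\Xi_t^{-1}$ almost everywhere near $s(t)$. A Lipschitz function whose gradient agrees almost everywhere with a smooth map is smooth. Hence $s(t)\in\mathcal R$, and
\begin{equation}\label{eq:hess}
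D\Pi_t(\bar s)=\nabla^2V^*(s(t))\,D\Xi_t(\bar s).
\end{equation}

\emph{Step 6: Proof of (c).} Let a smooth function $\underline V$ touch $V^*$ from below at $s(0)$. Continue $s_z$ backward to time $0$. Dynamic programming gives, for $z$ near $s(t)$,
\[
V^*(z)\ge\underline V(s_z(0))-\int_0^tr(s_z,u),
\]
with equality at $z=s(t)$. Thus $V^*$ has smooth supports from both sides at $s(t)$, with Hessians bounded uniformly in $t\in[0,\tau]$. In particular, it is differentiable there.

Let $I$ be the set of $t\in[0,\tau]$ for which $D\Xi_t(\bar s)$ is invertible. It is relatively open and contains $\tau$. For $t\in I$, \eqref{eq:hess} and the two supports give
\[
\|D\Pi_t(\bar s)v\|\le C\|D\Xi_t(\bar s)v\|\quad\text{for all }v\in\R^n .
\]
This inequality passes to the closure of $I$. The derivative of $(\Xi_t,\Pi_t)$ is injective, so the inequality forces $D\Xi_t(\bar s)$ to be invertible. Hence $I$ is closed, and $I=[0,\tau]$. By Step~5, the trajectory lies in $\mathcal R$, and by Step~4 it is unique and solves $\dot s=F^*(s)$. The set $\mathcal R$ is open by definition and has full measure by Step~3.

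\emph{Step 7: Proof of (d).} A function with a locally Lipschitz gradient has a quadratic lower support at every point, so the first case follows from (c).

In the analytic case, all optimal pairs from $\mathcal D_c$ are unique. The map that sends an initial state to its optimal position at time $\tau$ is continuous by Step~1 and injective by Step~4. By invariance of domain, its image contains $s(\tau-h)$ for all small $h>0$. The preimage of this point is $\Xi_{-h}(\bar s)$, whose optimal trajectory passes through $s(0)$.

The function $t\mapsto\det D\Xi_t(\bar s)$ is analytic and equals $1$ at $\tau$. It is therefore nonzero at $t=-h$ for some such $h$. Step~5, applied to the extended trajectory, shows that $\Xi_{-h}(\bar s)$ is regular. By (c), so is $s(0)$. \qed

\section{Proof of Lemma \ref{lem:verif}}\label{app:verif}
Let $\mathcal T$ consist of the origin and all optimal trajectories from $K$. By Lemma~\ref{lem:reg}, it is a compact subset of $\mathcal R$. Choose $\rho>0$ so that its closed $\rho$-neighborhood $\mathcal N$ lies in $\mathcal R$. Note that $\mathcal N\subset\chi$. The following estimate is also used in the proof of Theorem~\ref{thm:main}.

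\begin{lemma}\label{lem:tube}
There is $\gamma>0$ such that every optimal trajectory from $K$ satisfies $\|s^*(t)\|\le Ce^{-2\gamma t}$. Moreover, for each $C_1\ge0$ there are $\rho_1\in(0,\rho]$ and $C_2$ with the following property. Suppose that, on an interval $[t_1,t_2]\subset[0,\infty)$, $\dot s=F^*(s)+\Delta$ and $\xi\coloneqq s-s^*$ satisfies
\[
\|\xi\|\le\rho_1,\qquad \|\Delta\|\le C_1(\rho_1+\|s^*\|)\|\xi\|+\nu(t),
\]
where $\nu\ge0$. Then, on that interval,
\[
\|\xi(t)\|\le C_2\Big(e^{-2\gamma(t-t_1)}\|\xi(t_1)\|+\int_{t_1}^te^{-2\gamma(t-t')}\nu(t')\,dt'\Big).
\]
\end{lemma}
\begin{proof}
Let $A^*\coloneqq DF^*(0)=A-BR^{-1}B^TP$. The Riccati equation gives $\xi^TPA^*\xi\le-3\gamma\|\xi\|_P^2$ for some $\gamma>0$. Together with uniform convergence to zero, this proves the first claim. Since $\|DF^*(s)-A^*\|\le C\|s\|$ on $\mathcal N$, almost everywhere
\[
\tfrac d{dt}\|\xi\|_P\le\big(-3\gamma+C'\rho_1+C'\|s^*\|\big)\|\xi\|_P+C'\nu,
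\]
where $C'$ depends on $C_1$ but not on $\rho_1$. Choose $\rho_1\le\gamma/C'$ and apply Gronwall's inequality, using $\int_0^\infty\|s^*\|\le C$.
\end{proof}

\emph{Step 1: Leaving $\mathcal T$ is costly.} Let $\zeta:\R^n\to[0,1]$ be a smooth function whose zero set is exactly $\mathcal T$. Then $\zeta\le C\dist(\cdot,\mathcal T)$ and $\nabla\zeta(0)=0$. Let $z_0\in K$, with optimal trajectory $s^*$. Consider an admissible pair of finite cost from a point $z$ near $z_0$, and let $E\coloneqq J-V^*(z)\ge0$. The claim is that
\begin{equation}\label{eq:growth}
\int_0^\infty\ell\zeta^2\,dt\le C_3\big(\|z-z_0\|^2+E\big),
\end{equation}
with $C_3$ independent of $z_0$ and of the pair.

As long as $s$ remains in $\mathcal N$, \eqref{eq:square} gives
\[
\int_0^t\|u-u^*(s)\|_R^2=\int_0^tr(s,u)+V^*(s(t))-V^*(z)\le E .
\]
Apply Lemma~\ref{lem:tube} with $C_1=0$ and $\nu=\|G(s)(u-u^*(s))\|$. By the Cauchy--Schwarz inequality, $\|\xi(t)\|^2\le C(\|z-z_0\|^2+E)$ until $\|\xi\|$ first reaches $\rho_1$. Hence there is $E_0>0$ such that this bound holds for all time whenever $\|z-z_0\|^2\le E_0$ and $E\le E_0$. In that case \eqref{eq:growth} follows from $\int\ell\le c+E_0$. If instead $E>E_0$, then $\int\ell\zeta^2\le J\le(1+c/E_0)E$. This proves the claim.

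\emph{Step 2: A perturbed problem.} As in \cite{Bernard}, the running cost is lowered away from the trajectories of interest. Choose $\varepsilon\in(0,1)$ with $\varepsilon C_3\le1$ and $\max_KV^*<(1-\varepsilon)c$. Let $V_1$ be the value function of the state penalty $(1-\varepsilon\zeta^2)\ell$. Since $V_1\ge(1-\varepsilon)V^*$, it satisfies \eqref{eq:conf} at the level $(1-\varepsilon)c$. By \eqref{eq:growth},
\[
V^*(z)-\|z-z_0\|^2\le V_1(z)\le V^*(z)
\]
for $z$ near any $z_0\in K$. Thus $V_1=V^*$ on $K$, and $V_1$ has a smooth lower support at each point of $K$. The original optimal pairs from $K$ remain optimal, because $\zeta$ vanishes along them. Lemma~\ref{lem:reg}, applied to the perturbed problem, shows that $V_1$ is smooth near $\mathcal T$ and that $V_1=s^TPs+O(\|s\|^3)$.

Fix $c'$ with $\max_KV^*<c'<(1-\varepsilon)c$. Let $U\coloneqq\min\{V_1,c'\}$ on $\mathcal S$ and $U\coloneqq c'$ elsewhere. By Lemma~\ref{lem:reg}(a), $U$ is Lipschitz on $\R^n$. It is smooth and equal to $V_1<c'$ on an open neighborhood $\mathcal O$ of $\mathcal T$. Furthermore,
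\begin{equation}\label{eq:strict}
H(s,\nabla U)\ge\varepsilon\ell\zeta^2\quad\text{almost everywhere in }\mathcal S .
\end{equation}
Indeed, equality holds almost everywhere on $\{V_1<c'\}$ by the perturbed HJB equation. On the remaining set, $\nabla U=0$ almost everywhere, and $H(s,0)=\ell$.

\emph{Step 3: Smoothing.} Let $U_h$ be the mollification of $U$ at scale $h$. Let $\beta$ be a smooth cutoff with compact support in $\mathcal O$ that equals $1$ on an open neighborhood $\mathcal O'$ of $\mathcal T$. Define the smooth function
\[
V^0\coloneqq\beta U+(1-\beta)U_h .
\]
Let $\chi'\subset\mathcal S$ be a compact neighborhood of $\chi$. Since $H$ is continuous and concave in $\mu$, and $\nabla U$ is bounded, Jensen's inequality and \eqref{eq:strict} give $H(s,\nabla U_h)\ge\varepsilon\ell\zeta^2-o(1)$ uniformly on $\chi'$ as $h\to0$. On the support of $\beta$, $\nabla V^0\to\nabla U$ uniformly. Off that support, $V^0=U_h$.

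The function $\varepsilon\ell\zeta^2$ is bounded away from zero on the compact set $\chi'\setminus\mathcal O'$. For small $h$, therefore, $H(s,\nabla V^0)>0$ on that set. On $\mathcal O'$, $H(s,\nabla V^0)=\varepsilon\ell\zeta^2$. Consequently
\[
\varphi\coloneqq\sqrt{H(s,\nabla V^0)/\ell},\qquad\varphi(0)\coloneqq0,
\]
equals $\sqrt\varepsilon\,\zeta$ on $\mathcal O'$ and is positive on $\chi'\setminus\mathcal T$. It is thus smooth in the interior of $\chi'$. Multiplication by a cutoff that equals $1$ on $\chi$ extends it to $\R^n$. The remaining assertions follow from $V^0=V_1$ on $\mathcal O'$. \qed

\section{Proof of Lemma \ref{lem:points}}\label{app:points}
The proof is the maximal volume argument behind barycentric spanners \cite{AK}. Let $\mathcal H$ be the space of functions on $\chi\setminus\{0\}$ spanned by $1$ and the entries of $\nabla\sigma\,y/\ell$, $G_\sigma/\ell$, and $\sigma\sigma^T$. These functions are bounded, because $\nabla\sigma$ and $y$ are $O(\|s\|)$. The dimension $N$ of $\mathcal H$ is at most $1+pL+L(L+1)$, and $\hat\delta(\cdot,Z)\in\mathcal H$ for all $\hat\theta$ and $Z$.

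Let $h_1,\dots,h_N$ be a basis of $\mathcal H$. The supremum of $|\det[h_l(s_i)]|$ over all choices of $N$ points is finite and positive. Choose points that attain at least half of it. By Cramer's rule, every $h\in\mathcal H$ satisfies $h(s)=\sum_ic_i(s)h(s_i)$, where each $c_i(s)$ is a ratio of two such determinants and $|c_i(s)|\le2$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Shift time so that $T=0$. Let $\mathcal N$, $\rho$, and $\gamma$ be as in Appendix~\ref{app:verif}. Constants depend only on the system, the cost, $c$, $\chi$, $K$, and $M$. The number $\alpha_0\le\min\{1,\rho^3\}$ is decreased finitely many times below. Let $v\coloneqq\mathcal LV^*$, so that $0<v\le c+2\tr P\le\lambda-1$.

\emph{Step 1: A lower bound for $\Phi$.} Let $Z=(W,X,S)\in\mathcal K$. By \eqref{eq:scale}, $|\nabla V_W\,y\tilde\theta|\le C_4\|\tilde\theta\|\|W\|\ell$ on $\chi$. Together with \eqref{eq:lifted} and \eqref{eq:norming}, this gives
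\[
H(s,\nabla V_W)\ge-\kappa\ell\ \text{ on }\chi,\qquad \kappa\coloneqq\bar\delta(Z)+C_4\|\tilde\theta\|\|W\| .
\]
By \eqref{eq:square}, $\dot V_W\ge-(1+\kappa)r$ along every optimal pair from $\mathcal D_c$. Hence
\[
e\coloneqq(1+\kappa)V^*-V_W
\]
is nonincreasing along these pairs and tends to zero. It follows that $e\ge0$ on $\mathcal D_c$. Since $e(0)=0$, also $\nabla^2e(0)\succeq0$. Both terms of $\mathcal Le$ are therefore nonnegative.

Choose $\alpha_0$ so that $C_4(c+2\tr P)\alpha_0\le\frac12$. Substituting $\mathcal LV_W=(1+\kappa)v-\mathcal Le$ in \eqref{eq:Phi} yields
\begin{equation}\label{eq:lower}
\Phi(Z)+v\ge\bar\delta(Z)+\tfrac\alpha2\|Z\|+e(s_T)+\tr\nabla^2e(0).
\end{equation}
In particular, $\Phi$ is coercive on $\mathcal K$. It attains its minimum, so $Z(t)$ converges.

\emph{Step 2: The learning transient.} By \eqref{eq:adequate}, $\Phi(Z^0)+v\le(M+1)\alpha$. Let $t_1$ be the first time at which $\Phi(Z(t))\le\Phi(Z^0)+\alpha$, and let $D_0\coloneqq1+\|Z(0)\|$. By \eqref{eq:fejer} and \eqref{eq:gains},
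\[
t_1\le\frac{\|Z(0)-Z^0\|^2}{2k\alpha}\le\frac{C\alpha}{D_0^2},\qquad \|Z(t)\|\le CD_0\ \text{ on }[0,t_1].
\]
While $t\le t_1$ and $\|s-s_T\|\le\rho$, both $\|u\|$ and $\|\dot s\|$ are at most $CD_0$. For small $\alpha_0$, the state therefore stays in this ball until $t_1$. With $\xi\coloneqq s-s^*$, it follows that
\begin{equation}\label{eq:trans}
\sup_{[0,t_1]}\|\xi\|\le C\alpha,\qquad\int_0^{t_1}\|u-u^*(s)\|_R^2\le C\alpha .
\end{equation}

\emph{Step 3: Accuracy of the actor.} Fix $t\ge t_1$, and let $\kappa$ and $e$ correspond to $Z(t)$. Since $\Phi$ is nonincreasing, $\Phi(Z(t))+v\le(M+2)\alpha$. By \eqref{eq:lower},
\[
\|Z(t)\|\le2(M+2),\qquad \kappa+e(s_T)+\|\nabla^2e(0)\|\le C\alpha .
\]
By \eqref{eq:scale}, the derivatives of $e$ up to order three are bounded by $C$ on $\mathcal N$. Hence
\begin{equation}\label{eq:ehess}
\|\nabla^2e(s)\|\le C(\alpha+\|s\|),\qquad s\in\mathcal N .
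\end{equation}
Let $z\coloneqq s^*(t)$, so that $0\le e(z)\le e(s_T)\le C\alpha$. The claim is that
\begin{equation}\label{eq:egrad}
\|\nabla e(z)\|\le C\sqrt{\alpha\|z\|}.
\end{equation}
If $\|z\|\le\alpha^{1/3}$, then \eqref{eq:ehess} and $\nabla e(0)=0$ give $\|\nabla e(z)\|\le C(\alpha+\|z\|)\|z\|$, which implies \eqref{eq:egrad}. Otherwise, let $h\coloneqq\sqrt{\alpha/\|z\|}$, so that $h\le\alpha^{1/3}\le\min\{\rho,\|z\|\}$. Evaluate $e\ge0$ at distance $h$ from $z$ in the direction of $-\nabla e(z)^T$. By \eqref{eq:ehess},
\[
0\le C\alpha-h\|\nabla e(z)\|+C\|z\|h^2,
\]
which again gives \eqref{eq:egrad}.

Since $\nabla V_{\hat W}-\nabla V^*=\kappa\nabla V^*-\nabla e$, the bounds \eqref{eq:ehess} and \eqref{eq:egrad} imply, whenever $\|\xi(t)\|\le\rho$,
\begin{equation}\label{eq:actor}
\|\hat u(s,\hat W)-u^*(s)\|\le C\sqrt{\alpha\|s^*\|}+C\big(\alpha+\|s^*\|+\|\xi\|\big)\|\xi\| .
\end{equation}

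\emph{Step 4: The closed loop.} For $t\ge t_1$, $\dot s=F^*(s)+\Delta$, where $\Delta=G(s)(\hat u-u^*(s))+w$. By \eqref{eq:actor}, there is $C_1$ such that, for any $\rho_1\le\rho$, the inequalities $\alpha\le\rho_1$ and $\|\xi\|\le\rho_1$ imply
\[
\|\Delta\|\le C_1(\rho_1+\|s^*\|)\|\xi\|+C\sqrt\alpha\,e^{-\gamma t}+\bar w .
\]
Take $\rho_1$ from Lemma~\ref{lem:tube} for this $C_1$, and require $\alpha_0\le\rho_1$. That lemma and \eqref{eq:trans} give
\[
\|\xi(t)\|\le C\big(\sqrt\alpha\,e^{-\gamma t}+\bar w\big)
\]
until $\|\xi\|$ first reaches $\rho_1$. For small $\alpha_0$, the right side is less than $\rho_1/2$. The bound therefore holds for all time, the solution is complete, and it stays in $\mathcal N\subset\chi$. Since $\|s^*(t)\|\le Ce^{-2\gamma t}$, this proves \eqref{eq:track}.

If $\bar w=0$, then $s\to0$. Integrating \eqref{eq:square} with $\mu=\nabla V^*(s)$ gives the equality in \eqref{eq:cost}. By \eqref{eq:actor}, the integrand is at most $C\alpha e^{-2\gamma t}$ for $t\ge t_1$. Together with \eqref{eq:trans}, this gives the inequality. \qed

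\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}
(a) By \eqref{eq:theta}, $\hat\theta=\theta$. Let $V^0$ and $\varphi$ be given by Lemma~\ref{lem:verif}, and let $i\coloneqq2n+2+j$. A smooth function on $\R^n$ can be approximated in $C^{n+4}(\mathcal C)$ by polynomials of degree at most $d$ with error $O(d^{-i})$ \cite{BBL}. Both $V^0$ and $\varphi$ vanish at the origin together with their gradients, so the constant and linear terms of the approximants can be deleted without changing this rate. Hence there are $W^0$ and $W^1$ with
\[
\|V^0-V_{W^0}\|_{C^{n+4}(\mathcal C)}+\|\varphi-V_{W^1}\|_{C^{n+4}(\mathcal C)}=O(d^{-i}).
\]
Let $Z^0\coloneqq(W^0,W^0(W^0)^T,W^1(W^1)^T)\in\mathcal K$. By orthonormality, $\|Z^0\|\le M$ for some $M$ independent of $d$. By Lemma~\ref{lem:verif},
\[
\hat\delta(s,Z^0)=\frac{H(s,\nabla V_{W^0})-H(s,\nabla V^0)}{\ell(s)}+\varphi(s)^2-V_{W^1}(s)^2 .
\]
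The two gradients differ by $O(d^{-i}\|s\|)$, and both $F$ and $\nabla V^0$ are $O(\|s\|)$. Thus $\hat\delta(s,Z^0)=O(d^{-i})$ uniformly on $\chi\setminus\{0\}$.

For every $s_T\in K$, $\mathcal LV^*=\mathcal LV^0=\mathcal LV_{W^0}+O(d^{-i})$. Since $N=O(d^{2n})$ and $\lambda=d$,
\[
\lambda\bar\delta(Z^0)+\mathcal LV^*-\mathcal LV_{W^0}=O(d^{2n+1-i})=O(d^{-j-1}).
\]
For large $d$, this quantity is at most $\alpha/2$, $\alpha\le\alpha_0$, and \eqref{eq:gains} holds. Theorem~\ref{thm:main} then gives the conclusions for $t\ge T$, and Assumption~\ref{as:fb} gives safety on $[0,T]$.

(b) For $m\ge\|\theta\|$, Lemma~\ref{lem:pen} shows that $\ell_m$ satisfies \eqref{eq:conf} with $c=m$ and $\chi=\chi_{m+1}$. Let $\mathcal R_m$ be its regular set, and define
\[
\mathcal Z\coloneqq\bigcup_{m\ge\|\theta\|}\big(\{V_m^*<m\}\setminus\mathcal R_m\big).
\]
This is a null set by Lemma~\ref{lem:reg}(c). Let $s_T\in\mathcal D\setminus\mathcal Z$. For all large $m$, $V_m^*(s_T)<\min\{m,V_Q^*(s_T)+\eta/2\}$, so $s_T\in\mathcal R_m$. Apply part (a) with $K=\{s_T\}$, and take $d$ so large that $Cd^{-j}\le\eta/2$. Since $s^TQs\le\ell_m$, the claim follows. \qed

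\end{document}
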